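# Characterizing the Price of Source-Independent Quantization for Lossy Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study quantizers whose partition is drawn, possibly at random, before the source distribution is known. Only the codewords and reproduction points of the cells are fitted to the source. The classical quantizers of this kind lose a number of bits proportional to the dimension, and we determine when the loss can instead be bounded by constant factors. Consider a nontrivial, normalized single-letter distortion measure on a finite source alphabet. Let $\beta^*(\eta)$ be the least factor by which the distortion must grow when the rate may grow by a factor $1+\eta$, at large total rate and uniformly over blocklengths, distortion levels and sources. We prove that
$$1+\frac{\kappa}{2\eta}\le\beta^*(\eta)\le\kappa+\frac{\kappa}{2\eta},$$
where $\kappa\in[1,\infty]$ measures how well the Bayes risk can be approximated by a multiple of a mutual information. For separable pseudo-metrics, $\beta^*$ is finite exactly when the metric is within constant factors of a squared Hilbert distance. We apply this to Bayesian learning with arbitrary binary queries, for separable concept spaces of any dimension.

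**Index Terms**—Quantization, Lossy Coding, Universality, Metric Embeddings, Bayesian Learning

## I. Introduction

This work asks how much is lost in one-shot lossy coding when the quantizer must be chosen before the source. Yang, Hanneke, and Carbonell [1] considered the Voronoi partition $\mathcal Q(D)$ of a maximal $D$-packing, in a pseudo-metric space of doubling dimension $d$ and diameter $\bar\rho$. For every source and every $D<\bar\rho/2$, they showed that the optimal rate satisfies
$$H\big(\mathcal Q(D\log_2(\bar\rho/D))\big)-O(d)\le R(D)\le H(\mathcal Q(D))+1 .$$
The partition here does not depend on the source. They asked whether something similar holds without finite doubling dimension, particularly for spaces of classifiers. We are interested in the general form of that question: which distortion measures allow one partition to serve every source, with no dependence on dimension, and at what price?

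The classical results on this subject are additive. Under squared error, a dithered uniform quantizer is within $0.754$ bits per coordinate of optimal [2], [3]. Withholding side information from the encoder costs at most half a bit per coordinate [4]. These bounds are excellent at high rates, but say little when the total rate is much smaller than the dimension. Dimension-free descriptions of the one-shot rate are available [5], [6], but they use codes designed for the source. A different kind of universality, over quadratic distortion measures for a Gaussian source, is studied in [7].

Below, we identify a single-letter quantity $\kappa$ that answers the question for arbitrary distortion measures on finite alphabets. Source-independent quantization with constant-factor losses is possible if and only if $\kappa<\infty$. The price is determined exactly when $\kappa=1$, and to leading order as the rate overhead tends to zero in every other case. We then evaluate the criterion for finite distortion matrices and for pseudo-metrics. To our knowledge, no such characterization was previously available. The main work lies in the lower bound, which applies to every random partition.

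Several ingredients come from earlier work. The upper bound combines the Poisson functional representation [5] with relations between information and estimation [8], [9]. Observing a source for a random time is the device behind the pinning lemma [10] and the information-theoretic view of stochastic localization [11]. The lower bound is related to direct-sum arguments in communication complexity [12], [13]. It is also related to the use of convex duality by Andoni, Krauthgamer, and Razenshteyn [14], who derived embeddings of norms from sketches. Our dual certificate is a comparison in the "less noisy" order of Körner and Marton [15].

## II. Definitions

Let $\mathcal X$ be a source alphabet, $\mathcal X^*$ a reproduction alphabet, and $\rho:\mathcal X\times\mathcal X^*\to[0,\infty)$ a distortion measure. The *Bayes risk* of a distribution $p$ on $\mathcal X$ is
$$V(p)=\inf_{y\in\mathcal X^*}\mathbb E_{X\sim p}\,\rho(X,y).$$
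Throughout, $\rho$ is *normalized*, meaning that $\inf_y\rho(x,y)=0$ for every $x$. It is also *nontrivial*, meaning that $V$ is not identically zero. On $\mathcal X^n$ we use the distortion $\sum_i\rho(x_i,y_i)$. Its Bayes risk $V_n$ is the sum of the Bayes risks of the marginals. A *source* is any distribution $\pi$ on the space being coded, with no independence or stationarity assumed.

**Definition 1.** The *optimal rate* $R_\pi(D)$ is the infimum of the expected length, in bits, of prefix-free codes for $X\sim\pi$ with expected distortion at most $D$.

**Definition 2.** A *random quantizer* is a jointly measurable map $Q(x,\omega)\in\mathbb N$, where the seed $\omega$ is independent of the source. Its entropy (in bits) and distortion are
$$H_\pi(Q)=H(Q(X)\mid\omega),\qquad \Delta_\pi(Q)=\mathbb E\,V\big(P_{X\mid Q(X),\omega}\big).$$
It is *$(\alpha,\beta)$-universal at $(R,D)$* if $H_\pi(Q)\le\alpha R$ and $\Delta_\pi(Q)\le\beta D$ for every $\pi$ with $R_\pi(D)\le R$.

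Once $\pi$ is known, we can fit a prefix-free code and reproduction points to the cells. This gives expected length at most $H_\pi(Q)+1$ and distortion arbitrarily close to $\Delta_\pi(Q)$. Unlike [1], we allow a random partition, and we let the reproduction points depend on $\pi$.

**Definition 3.** For $\eta>0$, the *price* $\beta^*(\eta)$ is the infimum of those $\beta$ with the following property. For all sufficiently large $R$, every $n$, and every $D>0$, the space $\mathcal X^n$ has a $(1+\eta,\beta)$-universal quantizer at $(R,D)$.

### A. Definition of the Information Constant

Suppose $\mathcal X$ is finite. For $f:\mathcal X\to[0,\infty)$, write
$$\operatorname{Ent}_p(f)=\mathbb E_p[f\ln f]-\mathbb E_p[f]\ln\mathbb E_p[f].$$
A *gauge* is a finite sum $G(p)=\sum_j\operatorname{Ent}_p(f_j)$, possibly empty. Gauges are concave in $p$ and form a convex cone. The mutual information across a channel $W$ with finite output alphabet is the gauge $\sum_z\operatorname{Ent}_p(W(z|\cdot))$. Conversely, every gauge is a uniform limit of multiples of such mutual informations: output $j$ with probability $tf_j(x)$, output a blank otherwise, and let $t\to0$.

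**Definition 4.** The *information constant* $\kappa$ is the infimum of those $k>0$ such that, for every $\varepsilon>0$, some gauge $G$ satisfies
$$G(p)-\varepsilon\le V(p)\le kG(p)+\varepsilon\qquad\text{for all }p .$$

Nontriviality gives $\kappa\ge1$. For a measurable map $\phi$ into $\ell_2$, let $\operatorname{Var}_p(\phi)=\frac12\mathbb E\|\phi(X)-\phi(X')\|^2$, with $X,X'\sim p$ independent. On a finite alphabet, variances are uniform limits of gauges, since $\frac12\operatorname{Ent}_p((m+\phi)^2)\to\operatorname{Var}_p(\phi)$ for scalar $\phi$ as $m\to\infty$.

## III. Main Results

Our main result holds for every normalized, nontrivial distortion measure on a finite source alphabet. No symmetry or triangle inequality is assumed, and $\mathcal X^*$ may be infinite.

**Theorem 1.** *If $\mathcal X$ is finite, then for every $\eta>0$,*
$$1+\frac{\kappa}{2\eta}\ \le\ \beta^*(\eta)\ \le\ \kappa+\frac{\kappa}{2\eta}.$$
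*In particular, $\beta^*(\eta)<\infty$ if and only if $\kappa<\infty$, and $\eta\beta^*(\eta)\to\kappa/2$ as $\eta\to0$.*

The lower bound passes to an infinite alphabet from any finite subalphabet. It is a worst-case statement, and the sources that prove it have memory and low rate per letter.

For logarithmic loss on a finite alphabet, $V$ is the Shannon entropy, which is a gauge. Hence $\beta^*(\eta)=1+1/(2\eta)$. The same value holds for squared error in any nonzero separable Hilbert space, by Lemma 2 below and restriction to two points. For binary Hamming distortion, we show in Section VI that $\kappa=2$.

The next two results make the criterion explicit.

**Theorem 2.** *Suppose $\mathcal X$ and $\mathcal X^*$ are both finite. Then $\beta^*(\eta)<\infty$ if and only if the maximal members of the family $\big\{\{x:\rho(x,y)=0\}:y\in\mathcal X^*\big\}$ are pairwise disjoint.*

For example, the tolerance distortion $\mathbb 1[|x-y|>1]$ on $\{1,2,3,4\}$ has infinite price for every $\eta$.

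**Theorem 3.** *Suppose $\rho$ is a pseudo-metric on $\mathcal X^*$, and $\mathcal X\subseteq\mathcal X^*$ is separable. Let $N$ be the infimum of those $K$ for which some $\phi:\mathcal X\to\ell_2$ satisfies*
$$\|\phi(x)-\phi(x')\|^2\le\rho(x,x')\le K\|\phi(x)-\phi(x')\|^2\qquad\text{for all }x,x'\in\mathcal X.$$
*Then for every $\eta>0$,*
$$1+\frac{N}{2\eta}\ \le\ \beta^*(\eta)\ \le\ 2N+\frac N\eta .$$

Thus the relevant property of a metric is its distance from Hilbert geometry. Every separable subset of $L_1$ has $N=1$, whatever its dimension. Among $m$-point metrics the largest value of $N$ is $\Theta(\log m)$, attained by expanders [16].

## IV. Proof of Theorem 1

### A. The Upper Bound

We begin with a form of the strong functional representation lemma.

**Lemma 1.** [5] *Let $(P_x)$ be a channel with jointly measurable densities $w(x,z)$ with respect to a probability measure $P$. There are a random quantizer $Q$ and points $z_i(\omega)$, depending only on the channel, such that $z_{Q(x)}\sim P_x$ for every $x$. Moreover, for every source $\pi$,*
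$$H_\pi(Q)\le I+\log_2(I+1)+4,$$
*where $I$ is the mutual information, in bits, between $X\sim\pi$ and the channel output.*

*Proof:* Let $(z_i,u_i)$ be a Poisson process whose intensity is $P$ times Lebesgue measure on $(0,\infty)$. Put $Q(x)=\arg\min_i u_i/w(x,z_i)$. When $P$ is the output marginal, the assertions are shown in the proof of [5, Theorem 1].

For general $\pi$, let $\bar w=\int w(x,\cdot)\,\pi(dx)$. Discard the points with $\bar w(z_i)=0$, which are almost surely not selected, and replace each $u_i$ by $u_i/\bar w(z_i)$. By the mapping theorem, this gives the construction for the output marginal. The minimizers do not change, so the cells are only relabeled. (This invariance is also noted in [17].) ∎

**Lemma 2.** *Suppose $G-\varepsilon\le V\le kG+\varepsilon$ on all distributions, with $\varepsilon\ge0$, where either*

*(i) the space is finite and $G$ is a gauge, or*

*(ii) $G(p)=\operatorname{Var}_p(\phi)$ for a measurable map $\phi$ into $\ell_2$.*

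*Let $R,D,\eta>0$ and $R'=(1+\eta)R$. Then there is a random quantizer such that every $\pi$ with $R_\pi(D)\le R$ satisfies*
$$H_\pi(Q)\le R'+\log_2(R'+1)+4,\qquad \Delta_\pi(Q)\le k\Big(1+\frac1{2\eta}\Big)(D+\varepsilon)+\varepsilon .$$

*Proof:* We observe $x$ through a process with stationary independent increments. In case (i), it consists of independent Poisson processes with rates $f_j(x)$. In case (ii), it is a sequence of independent standard Brownian motions with drift vector $\sqrt2\,\phi(x)$. Let $Z^t$ be the path up to time $t$. Its laws are dominated by those of unit-rate Poisson processes or of driftless Brownian motions, so Lemma 1 applies.

Write $i(p,t)=I(X;Z^t)$, in nats, when $X\sim p$. We claim that
$$i(p,t)\le tG(p),\qquad \liminf_{t\downarrow0}\,i(p,t)/t\ge G(p).\tag{1}$$
For the first inequality, compare with the process having the mean rates or the mean drift. The expected relative entropy to that process is $tG(p)$.

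For the second, in case (i), retain only the type of the first arrival before time $t$, if there is one. This carries information at least $t\sum_j\operatorname{Ent}_p(f_j+O(t))$. In case (ii), for bounded finite-dimensional $\phi$, the inequality is the standard expansion at low signal-to-noise ratio [8]. For general $\phi$, retain $m$ coordinates, condition on whether $\|\phi(X)\|\le m$, and let $m\to\infty$ using monotone convergence.

Now suppose $R_\pi(D)\le R$, and let $I(t)=i(\pi,t)$. Let $Y$ be the codeword of a code with distortion at most $D$. Then $I(t)\le H(Y)+I(X;Z^t|Y)$ and $\mathbb E V(P_{X|Y})\le D$. Taking the infimum over codes and using (1) gives
$$I(t)\le R\ln2+t(D+\varepsilon).\tag{2}$$

The chain rule gives $I(t+h)-I(t)=\mathbb E\,i(P_{X|Z^t},h)$. By (1) and Fatou's lemma, $I'(t)\ge\mathbb E G(P_{X|Z^t})$ wherever the derivative exists. Since $I$ is nondecreasing,
$$\int_0^{t_0}\mathbb E V(P_{X|Z^t})\,dt\le kI(t_0)+\varepsilon t_0 .\tag{3}$$

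Set $t_0=2\eta R\ln2/(D+\varepsilon)$. As part of the seed, draw $t$ uniformly from $[0,t_0]$, and apply Lemma 1 to $Z^t$. By (2), the average information is at most $R'$ bits, so Jensen's inequality gives the entropy bound. The cell and the seed determine $Z^t$, and $V$ is concave. The distortion bound therefore follows from (2) and (3). ∎

*Proof of the upper bound in Theorem 1:* Take $k>\kappa$ and $\eta'<\eta$. Summing a gauge from Definition 4 over the coordinates gives a gauge on $\mathcal X^n$. It approximates $V_n$ in the same sense, with arbitrarily small additive error. Apply Lemma 2 with $\eta'$. For large $R$, independently of $n$ and $D$, the entropy is at most $(1+\eta)R$. Now let $k\downarrow\kappa$ and $\eta'\uparrow\eta$. ∎

### B. The Lower Bound

The idea is to hide a random codebook, the *signal*, in a few coordinates, and independent letters, the *noise*, in a few others. An optimal code sends the codeword and ignores the noise. A partition that does not know where the signal lies must reveal noise in order to reveal signal, and duality fixes the exchange rate. An averaged version of this statement does not give the sharp constant, so we prove a version that holds for most inputs individually.

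Extend $V$ to nonnegative vectors by homogeneity. It is then concave and nondecreasing. It is also continuous: an infimum of linear functions is upper semicontinuous, and a finite concave function on a simplex is lower semicontinuous.

**Lemma 3.** *If $0<k<\kappa$, there are finitely supported nonnegative measures $a,b$ on the probability simplex with $\int V\,da=\int V\,db=1$ and*
$$k\int\operatorname{Ent}_p(f)\,b(dp)\le\int\operatorname{Ent}_p(f)\,a(dp)\qquad\text{for all }f\ge0.\tag{4}$$

*Proof:* For some $\varepsilon>0$, the convex set of pairs $(G-V,\,V-kG)$ misses the open convex set of pairs of continuous functions that are both everywhere less than $\varepsilon$. Separating these sets gives nonnegative measures $a,b$ with
$$\int(G-V)\,da+\int(V-kG)\,db>0\qquad\text{for every gauge }G.$$
Taking $G=0$ gives $\int V\,db>\int V\,da$. Scaling $G$ to infinity gives (4).

Fix a fine triangulation of the simplex. Move the mass of $a$ in each cell to its barycenter. Split the mass of $b$ among the vertices, preserving means. Concavity preserves (4), and continuity preserves the strict inequality. Finally, add mass to $a$ until the two integrals of $V$ agree, and normalize. ∎

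*The construction.* Fix $\beta>\beta^*(\eta)$ and $0<k<\kappa$, and take $a,b$ from Lemma 3. Let $R\to\infty$ through the integers, and put
$$r=R\ln 2,\quad M=2^R,\quad L=|\mathcal X|^{2M},\quad n=L^2,\quad D=L+L^{3/4}.$$
Let $Q$ be $(1+\eta,\beta)$-universal at $(R,D)$ on $\mathcal X^n$. Asymptotic notation refers to $R\to\infty$ with all other parameters fixed. For the rest of this section, entropies are in nats, and all conditioning includes the seed.

Fix $s>0$. Independently for each coordinate $i$:

- With probability $(L/n)\,a(p)$, it is a *noise* coordinate with label $p_i=p$, and $X_i\sim p$.
- With probability $(sL/n)\,b(p)$, it is a *signal* coordinate with label $p_i=p$, and $X_i\sim p$.
- Otherwise it is *known*, and $X_i$ has the law that makes $X_i$ uniform overall.

This is possible for large $R$. Let $T_i$ be the type and label of coordinate $i$ if it is noise or signal, and let $T_i=X_i$ if it is known. Let $S_i=T_i$ if $i$ is noise, and $S_i=X_i$ otherwise. Thus $T$ hides both signal and noise, while $S$ hides only the noise. The law of $(X,S)$ does not depend on $s$.

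With $U=Q(X)$, define
$$\iota_S=-\ln P(U|S),\qquad \iota_T=-\ln P(U|T),\qquad \Lambda=\mathbb E[\iota_S\mid X]/r .$$
The variable $\Lambda\ge0$ measures the information spent on noise at the input $X$. It does not depend on $s$.

**Lemma 4.** *For every event $E$ determined by $X$ and the seed,*
$$\mathbb E[(\iota_T-\iota_S)\mathbb 1_E]\le\frac sk\,\mathbb E[\iota_S\mathbb 1_E]+\Big(1+\frac sk\Big)\ln2 .$$

*Proof:* Fix the seed. Let $\Phi(u)=u\ln u$ and $f:\mathcal X^n\to[0,\infty)$. Let $f_i(x)$ be the average of $f$ when coordinate $i$ equals $x$ and the other coordinates have their conditional law given $S_{-i}$. This random function is independent of the type and label of $i$.

Given $T$, the signal letters are independent, and $\mathbb E[f|S]$ is a function of them. Subadditivity of entropy [18, Ch. 4] gives
$$\mathbb E\Phi(\mathbb E[f|S])-\mathbb E\Phi(\mathbb E[f|T])\le\mathbb E\sum_{i\text{ signal}}\operatorname{Ent}_{p_i}(f_i)=\frac{sL}n\sum_i\mathbb E\int\operatorname{Ent}_p(f_i)\,b(dp).$$
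Given $S$, the noise letters are independent. Relative entropy to a product measure is at least the sum of the marginal relative entropies, so
$$\mathbb E\Phi(f)-\mathbb E\Phi(\mathbb E[f|S])\ge\mathbb E\sum_{i\text{ noise}}\operatorname{Ent}_{p_i}(f_i)=\frac Ln\sum_i\mathbb E\int\operatorname{Ent}_p(f_i)\,a(dp).$$
By (4), the first left-hand side is at most $s/k$ times the second.

Apply this to the indicator of the intersection of $E$ with each cell, and sum over the cells. Define $\iota'_S,\iota'_T$ as above, but with $(U,\mathbb 1_E)$ in place of $U$. We obtain
$$\mathbb E[(\iota'_T-\iota'_S)\mathbb 1_E]\le(s/k)\,\mathbb E[\iota'_S\mathbb 1_E].$$
Finally, $\iota'_T\ge\iota_T$ and $\iota'_S\ge\iota_S$, while $\mathbb E[\iota'_S-\iota_S]=H(\mathbb 1_E|U,S)\le\ln2$. Averaging over the seed completes the proof. ∎

**Lemma 5.** *There is a constant $c$, depending only on $a$ and $b$, such that $\mathbb E\operatorname{Var}(\iota_T|X)\le c\,\mathbb E\iota_T$ and $\mathbb E\operatorname{Var}(\iota_S|X)\le c\,\mathbb E\iota_S$.*

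*Proof:* Given $X$, the $T_i$ are independent, and $\iota^{(i)}=-\ln P(U|X_i,T_{-i})$ does not depend on $T_i$. The Efron–Stein inequality [18, Ch. 3] gives
$$\mathbb E\operatorname{Var}(\iota_T|X)\le\sum_i\mathbb E(\iota_T-\iota^{(i)})^2 .$$
By Bayes' rule,
$$\iota_T-\iota^{(i)}=\ln\frac{P(X_i|U,T)}{P(X_i|T)}.$$
The ratio is at most $1/p_{\min}$, where $p_{\min}$ is the smallest positive probability in any label. On $[0,1/p_{\min}]$ we have $u\ln^2u\le c\,(u\ln u-u+1)$ for some $c$. Hence the $i$th term is at most $c\,I(X_i;U|T)$. The $X_i$ are independent given $T$, so these terms sum to at most $c\,H(U|T)=c\,\mathbb E\iota_T$. The statement for $S$ is the case $s=0$. ∎

*Proof of the lower bound in Theorem 1:* Given $T$, draw a codebook $C=(C_1,\dots,C_M)$ of independent strings on the signal coordinates, with independent letters distributed according to the labels. Let $J$ be uniform on $\{1,\dots,M\}$, and take the signal letters of $X$ to be $C_J$. This leaves the law of $(X,S,T)$ unchanged. Write $w_j=P(J=j|U,T,C)$.

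*Step 1: applying universality.* Consider the source $P_{X|T,C}$. Sending $J$ takes $R$ bits and gives distortion arbitrarily close to $\sum_{i\text{ noise}}V(p_i)$. This sum has mean $L$. By Bernstein's inequality, it is less than $D$ except with probability $e^{-\Omega(\sqrt L)}$. On the exceptional event, the entropy and distortion of $Q$ are both $O(n)$. Therefore
$$H(U|T,C)\le(1+\eta)r+o(1),\qquad \mathbb E V_n(P_{X|U,T,C})\le\beta L+o(L).\tag{5}$$
In particular, $\mathbb E\iota_S=H(U|T,C,J)=O(r)$.

*Step 2: the codeword must often be identified.* We claim that
$$\mathbb P(w_J\le1/R)\le\frac{\beta-1}s+o(1).\tag{6}$$
We bound the distortion on the noise and signal coordinates separately.

For the noise coordinates, revealing $J$ can only reduce the risk. It leaves the posteriors $q_i=P_{X_i|U,S}$, and independence gives
$$\mathbb E\sum_{i\text{ noise}}\mathrm{KL}(q_i\|p_i)\le H(U|S)=O(r)=o(L).$$
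By Pinsker's inequality and uniform continuity, for each $\varepsilon>0$ there is $c_\varepsilon$ with $V(q)\ge V(p)-\varepsilon-c_\varepsilon\mathrm{KL}(q\|p)$. So the noise coordinates contribute at least $L-o(L)$.

For the signal coordinates, let $\nu(y)$ count those at which the column of the codebook equals $y\in\mathcal X^M$. Their total risk is
$$\sum_y\nu(y)\,V\Big(\sum_jw_j\delta_{y_j}\Big).$$
Each $\nu(y)$ is binomial with mean $\bar\nu(y)=sL\int p^{\otimes M}(y)\,b(dp)$. Hence
$$\mathbb E\sum_y|\nu(y)-\bar\nu(y)|\le\sum_y\sqrt{\bar\nu(y)}=O\big(\sqrt{|\mathcal X|^ML}\big)=o(L).$$
We may therefore replace $\nu$ by $\bar\nu$, uniformly over all weight vectors $w$.

Fix $w$, and let the $y_j$ be independent with law $p$. Deleting the terms with $w_j>1/R$ can only reduce $V$. The remaining random vector has mean $Wp$, where $W=\sum_{j:w_j\le1/R}w_j$, and it has total variance at most $1/R$. Its expected risk is thus at least $WV(p)-o(1)$, uniformly in $w$.

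Since $\mathbb EW=\mathbb P(w_J\le1/R)$, the signal coordinates contribute at least $sL\,\mathbb P(w_J\le1/R)-o(L)$. Comparing the total with (5) proves (6).

*Step 3: little information is available for the noise.* The chain rule gives
$$H(U|T,C)=r-H(J|U,T,C)+\mathbb E\iota_S .$$
Separating weights above and below $1/R$ gives
$$H(J|U,T,C)\le\ln R+1+r\,\mathbb P(w_J\le1/R).$$
By (5) and (6), $\mathbb E\Lambda\le\eta+(\beta-1)/s+o(1)$. Since $\Lambda$ does not depend on $s$, we conclude that
$$\limsup_{R\to\infty}\mathbb E\Lambda\le\eta .\tag{7}$$

*Step 4: identification requires information about the noise.* Fix $\theta>0$ and $s<k/\theta$. Choose $\delta>0$ with $s\theta/k\le1-3\delta$. Let
$$\Gamma=\mathbb E[\iota_T-\iota_S|X]/r,\qquad E=\{\Lambda\le\theta,\ \Gamma\ge1-2\delta\}.$$
Lemma 4 gives
$$(1-2\delta)\,r\,\mathbb P(E)\le(1-3\delta)\,r\,\mathbb P(E)+O(1),$$
so $\mathbb P(E)=o(1)$.

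Lemma 4, applied to the sure event, also gives $\mathbb E\iota_T=O(r)$. By Lemma 5 and Chebyshev's inequality, $|\iota_T-\iota_S-r\Gamma|\le\delta r$ with probability $1-o(1)$. Consequently, outside an event of probability $o(1)$,
$$\Lambda\le\theta\quad\Longrightarrow\quad\iota_T-\iota_S\le(1-\delta)r.$$

Since $P(U|T,C,J)=P(U|S)$, Bayes' rule gives
$$w_J=e^{\iota_T-\iota_S-r}\,\frac{P(U|T)}{P(U|T,C)} .$$
The last ratio has expectation at most $1$, so it is at most $R$ with probability $1-o(1)$. Thus, outside an event of probability $o(1)$, the condition $\Lambda\le\theta$ implies $w_J\le Re^{-\delta r}\le1/R$. Applying (6) and letting $s\uparrow k/\theta$, we obtain
$$\limsup_{R\to\infty}\mathbb P(\Lambda\le\theta)\le(\beta-1)\theta/k\qquad\text{for every }\theta>0.\tag{8}$$

Finally, (7), (8) and Fatou's lemma give
$$\eta\ge\int_0^\infty\Big(1-\frac{(\beta-1)\theta}k\Big)_+d\theta .$$
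This forces $\beta>1$, and the integral then equals $k/(2(\beta-1))$. Hence $\beta\ge1+k/(2\eta)$. Letting $k\uparrow\kappa$ completes the proof. ∎

## V. Proofs of Theorems 2 and 3

*Proof of Theorem 2:* By Theorem 1, it suffices to decide when $\kappa<\infty$. By normalization, the maximal zero-distortion sets $A$ cover $\mathcal X$. Since both alphabets are finite, $V(p)$ is within constant factors of $1-\max_Ap(A)$.

Suppose these sets are disjoint. Then $1-\max_Ap(A)$ is within a factor $2$ of $1-\sum_Ap(A)^2$. This is the variance of the vector of indicators of the sets $A$, so $\kappa<\infty$.

For the converse, we first note that for fixed $p$, the quantity $\operatorname{Ent}_p(f)$ is within constant factors of
$$\sum_{x,x'\in\operatorname{supp}p}\big(\sqrt{f(x)}-\sqrt{f(x')}\big)^2 .$$
To see this, normalize $\mathbb E_pf=1$, so that $f$ is bounded on the support. On bounded intervals, $u\ln u-u+1$ is comparable to $(\sqrt u-1)^2$. Moreover, $\mathbb E_p(\sqrt f-1)^2$ is within a factor $2$ of $\operatorname{Var}_p(\sqrt f)$.

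Now suppose distinct maximal sets $A,B$ intersect, and let $\mu_A$ denote the uniform distribution on $A$. By the triangle inequality, there is a constant $c$ such that every gauge satisfies
$$G(\mu_{A\cup B})\le c\,\big(G(\mu_A)+G(\mu_B)\big).$$
But $V(\mu_A)=V(\mu_B)=0$, whereas $V(\mu_{A\cup B})>0$ by maximality. Thus $\kappa=\infty$. ∎

*Proof of Theorem 3:* For independent $X,X'\sim p$, the triangle inequality gives
$$\tfrac12\mathbb E\rho(X,X')\le V(p)\le\mathbb E\rho(X,X').$$
An embedding with constant $K$ therefore satisfies $\operatorname{Var}_p(\phi)\le V(p)\le2K\operatorname{Var}_p(\phi)$. The same holds on $\mathcal X^n$ for the direct sum of $n$ copies of $\phi$. Lemma 2(ii) now gives the upper bound, as in Section IV-A.

For the lower bound, fix a finite $F\subseteq\mathcal X$ on which $\rho$ is nontrivial. If $p$ is uniform on $\{x,x'\}$, then $V(p)=\rho(x,x')/2$ and
$$\operatorname{Ent}_p(f)=\frac14\int_0^\infty\big(e^{-uf(x)}-e^{-uf(x')}\big)^2\,\frac{du}{u^2}.$$
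This identity expresses the known Hilbertian character of the Jensen–Shannon divergence [19]. It shows that $2G(p)$, as a function of $(x,x')$, is a squared Hilbert distance for every gauge $G$. Such distances on $F$ form a closed cone. Letting $\varepsilon\to0$ in Definition 4 gives $N(F)\le\kappa(F)$, so Theorem 1 yields $\beta^*(\eta)\ge1+N(F)/(2\eta)$.

It remains to note that $N=\sup_FN(F)$. Indeed, the kernels lying between $\rho/K$ and $\rho$ form a compact set under pointwise convergence. Being a squared Hilbert distance is a closed condition that can be checked on finite subsets [20]. The resulting embedding is continuous, so its range is separable. ∎

## VI. Application to Bayesian Active Learning

Let $\mathcal X^*$ be the set of measurable binary classifiers on a probability space $(\mathcal Z,P)$, with $\rho(h,h')=P(h\ne h')$. Let the concept space $\mathcal X\subseteq\mathcal X^*$ be separable under $\rho$. Suppose a learner knows the prior $\pi$ and may ask arbitrary yes/no questions about the target, as in [21]. As observed in [1], the expected number of questions needed for expected error $\epsilon$ is $R_\pi(\epsilon)$. The following result assumes neither finite doubling dimension nor finite VC dimension.

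**Corollary 1.** *Let $R,\epsilon,\eta>0$, let $R'=(1+\eta)R$, and let $B=R'+\log_2(R'+1)+4$.*

*(a) There is a random quantizer of $\mathcal X$ with $H_\pi(Q)\le B$ and $\Delta_\pi(Q)\le(2+1/\eta)\epsilon$ for every prior with $R_\pi(\epsilon)\le R$.*

*(b) There is a random sequence of yes/no questions, depending on neither the prior nor the answers, with the following property. For every such prior and every $\delta\in(0,1)$, a learner that knows the prior can stop after at most $B+\log_2(1/\delta)+1$ questions in expectation, with expected error at most $(2+1/\eta)\epsilon+\delta$.*

*(c) No factor smaller than $1+1/\eta$ can replace $2+1/\eta$ in (a) for all concept spaces, even if $B$ is relaxed to $(1+\eta)R+o(R)$.*

*Proof:* (a) Let $\phi(h)\in L_2(P)$ be the indicator of the positive region of $h$, and let $m=\mathbb E_p\phi(X)$. Then
$$V(p)=\int\min(m,1-m)\,dP,\qquad \operatorname{Var}_p(\phi)=\int m(1-m)\,dP .$$
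Lemma 2(ii) therefore applies with $k=2$ and $\varepsilon=0$.

(b) For each question, assign an independent fair bit to every cell, and ask for the bit of the target's cell. Give a cell $A$ of positive probability the deadline $\lceil\log_2(1/(\delta\pi(A)))\rceil$. Stop when some cell reaches its deadline while agreeing with all answers so far, and output its Bayes classifier. The learner stops no later than the deadline of the true cell, which gives the bound on the number of questions. A wrong cell is chosen with probability at most $\sum_A\delta\pi(A)\le\delta$.

(c) The class of all classifiers on $n$ equally likely points is $\{0,1\}^n$ with scaled Hamming distortion. By Theorem 1, applied with overheads decreasing to $\eta$, it suffices to show that binary Hamming distortion has $\kappa=2$. The computation in (a) gives $\kappa\le2$.

For the reverse inequality, regard a gauge as a function $G(u)$ of the Bernoulli parameter. Then $-G''(u)$ is a sum of terms
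$$\frac{(f(1)-f(0))^2}{uf(1)+(1-u)f(0)},$$
so it is convex. Put $g(v)=G(\frac12+v)+G(\frac12-v)$. It follows that $-g''$ is nondecreasing on $[0,\frac12)$, and hence so is $(g(0)-g(v))/v^2$ for $v>0$. Since $g(\frac12)=0$, we obtain
$$G(u)+G(1-u)\ge8u(1-u)\,G(\tfrac12).$$
Suppose $G-\varepsilon\le V\le kG+\varepsilon$. For $0<u<\frac12$, this gives $2u+2\varepsilon\ge8u(1-u)(\frac12-\varepsilon)/k$. Letting $\varepsilon\to0$ and then $u\to0$ shows that $k\ge2$. ∎

Corollary 1 removes the dimension assumption of [1] for spaces of classifiers. In exchange, the losses are multiplicative, the partition is random, and the reproduction points depend on the prior. The questions in (b) are arbitrary binary queries, and we make no such claim for label requests.

## VII. Open Problems

When $1<\kappa<\infty$, the bounds of Theorem 1 differ by $\kappa-1$. We do not know the exact price in this range, even for classification, where it lies between $1+1/\eta$ and $2+1/\eta$. Our quantizers are also not computationally efficient, and it would be interesting to know how closely structured partitions can approach them. Finally, one may ask which concept spaces admit an analogue of Corollary 1 when the learner is restricted to label requests.
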